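\documentclass[journal,draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
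\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ti}{{\tilde i}}
\newcommand{\asto}{\overset{a.s.}\longrightarrow}

\begin{document}

\title{An Elementary Analysis of High-Dimensional\\ Quadratic Discrimination with Spiked Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic discriminant analysis (QDA) can be adapted to high-dimensional data with spiked covariances by weighting the leading sample eigenvectors so as to maximize the Fisher ratio. This design, due to Sifaou, Kammoun and Alouini, rests on a theorem giving almost sure deterministic equivalents for the mean and the variance of the score. In this work, we give a short proof that imports no limit theorem from random matrix theory. Each leading sample eigenvector is written, up to a vanishing error, as an explicit geometric series, and both moments are then read from five inner products. The only probabilistic estimates are the concentration of a chi-squared variable and the near orthogonality of a random direction to a given vector. The computation also shows that the published variance formula omits a term, without which it is false in general. We prove the theorem with this term restored, for any fixed number of spikes in arbitrary relative position, and determine exactly when the term can be dropped.
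\end{abstract}

\section{Introduction}

Quadratic discriminant analysis (QDA) is the Bayes rule for separating two Gaussian populations whose covariance matrices differ. Its plug-in version deteriorates when the dimension is of the order of the sample size, and regularization \cite{Friedman} is the traditional remedy. More can be done under the spiked model \cite{Johnstone}, in which each covariance matrix is a multiple of the identity plus a term of fixed rank. For this model, Sifaou, Kammoun and Alouini \cite{SKA}, extending their work on linear classifiers \cite{SKAlda}, attach a weight to each leading sample eigenvector and tune the weights through the Fisher ratio. Their main result \cite[Theorem 2]{SKA} gives deterministic equivalents for the means and variances that form this ratio. Luo, Li, Bai and Liu \cite{Luo} later gave a theorem of the same type for a related classifier.

The proof in \cite{SKA} has two layers. It quotes three limits for the projections of sample eigenvectors from \cite{Couillet}, and then treats the terms of the two moments one at a time, using these limits and the trace lemma. Most of the difficulty lies in the quoted limits. Their standard proofs \cite{Paul,BGN}, of which \cite{JY} gives a streamlined account, start from the Marchenko--Pastur law and the convergence of the largest noise eigenvalue. They locate the outliers through a determinant equation, control quadratic forms of the resolvent at these random points, and evaluate a Stieltjes transform and its derivative.

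In this work, we replace both layers by a direct argument that uses no limiting spectral law, resolvent, determinant or trace lemma. For each spike, we bidiagonalize the \emph{noise} matrix starting from the direction of that spike. A geometric series in the resulting basis is an approximate eigenvector of the sample covariance matrix. All terms of the series but the first are random directions, and are therefore asymptotically orthogonal to the other spikes, to the mean difference and to the eigenvectors of the other class. This one observation decouples the spikes and gives every projection that is needed, with its sign. The errors of the sample means are random directions too, so Pythagoras' theorem accounts for them.

The tools are classical. The bidiagonal form of a Gaussian matrix and the norm bound drawn from it are those of Silverstein \cite{Silverstein}; see also \cite{DE}. Bloemendal and Vir\'ag used this form for one spike \cite{BV1} and a band form for several spikes \cite{BV2}. It is well known that a constant tridiagonal matrix perturbed at its corner can have a geometric eigenvector. Eventually constant tridiagonal matrices are used in \cite{ADT}, together with local laws, to locate outliers, and polynomial approximations of the outlying eigenvector of a spiked Wigner matrix are studied in \cite{Zhang}. The limiting overlap itself, and the rotational invariance of the noise part of a sample eigenvector, are found in Paul \cite{Paul}. Our contribution is the short route to the theorem of \cite{SKA}, in which one scalar reduction per spike suffices.

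One point of the statement has to be corrected. The proof in \cite{SKA} treats the projections of a test observation on two orthogonal sample eigenvectors as independent. They remain correlated, even in the limit, when the observation comes from the other class and one of its spikes overlaps both eigenvectors. The variance thus contains an extra term, which we include. The variance formula of \cite{Luo} already has off-diagonal entries in this position, although their printed expression differs from ours.

Section \ref{sec:qda} describes the data model, and Section \ref{sec:imp} states the results. Section \ref{sec:ex} shows on an example that the extra term is necessary, and Section \ref{sec:concl} concludes. The two appendices contain the complete proof.

\subsection{Notations}
Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\delta_{j,k}$ is the Kronecker symbol. For a class $i\in\{0,1\}$, the other class is $\ti=1-i$. A random vector is \emph{bounded} if its norm is at most a deterministic constant independent of the dimension $p$. For scalars or vectors, $X\simeq X'$ means $\|X-X'\|\asto0$ as $p\to\infty$. This relation is preserved by sums and by multiplication with almost surely bounded factors.

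\section{Quadratic Discriminant Analysis}
\label{sec:qda}
The training set consists of independent observations in $\mathbb{R}^p$, of which $n_i$ come from class $i$ and have law $\mathcal{N}(\bmu_i,\bSig_i)$, where
\begin{equation}
\bSig_i=\sigma_i^2\bGam_i,\qquad \bGam_i=\bI_p+\sum_{j=1}^{r_i}\lambda_{j,i}\bv_{j,i}\bv_{j,i}^T.
\label{eq:model}
\end{equation}
The vectors $\bv_{1,i},\dots,\bv_{r_i,i}$ are orthonormal. No relation between the spikes of the two classes is assumed. We put $\bmu=\bmu_1-\bmu_0$.

Let $\overline\bx_i$ and $\hat\bSig_i$ be the sample mean and the unbiased sample covariance matrix of class $i$. The usual orthogonal (Helmert) transformation of the observations gives
\begin{equation}
\bmu_i-\overline\bx_i=\bSig_i^{1/2}\bzeta_i,\qquad
\hat\bSig_i=\frac{1}{n_i-1}\bSig_i^{1/2}\bZ_i\bZ_i^T\bSig_i^{1/2},
\label{eq:helmert}
\end{equation}
where $\bzeta_i\sim\mathcal{N}(\mathbf{0},\bI_p/n_i)$, the $p\times(n_i-1)$ matrix $\bZ_i$ has i.i.d.\ $\mathcal{N}(0,1)$ entries, and $\bzeta_0,\bzeta_1,\bZ_0,\bZ_1$ are independent. Given estimates $\hat\bC_i^{-1}$ of the inverse covariance matrices and a bias $\eta$, QDA assigns $\bx$ to class $0$ when the score
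\begin{equation}
2\eta-(\bx-\overline\bx_0)^T\hat\bC_0^{-1}(\bx-\overline\bx_0)+(\bx-\overline\bx_1)^T\hat\bC_1^{-1}(\bx-\overline\bx_1)
\label{eq:score}
\end{equation}
is positive.

\section{Improved QDA}
\label{sec:imp}
\subsection{Classification rule}
Let $\bu_{1,i},\dots,\bu_{p,i}$ be orthonormal eigenvectors of $\hat\bSig_i$, with eigenvalues $s_{1,i}\ge\dots\ge s_{p,i}$. The classifier of \cite{SKA} takes
\begin{equation}
\hat\bC_i^{-1}=\frac{1}{\sigma_i^{2}}\bA_i,\qquad \bA_i=\bI_p+\sum_{j=1}^{r_i}w_{j,i}\bu_{j,i}\bu_{j,i}^T,
\label{eq:A}
\end{equation}
with deterministic weights $\bw_i=[w_{1,i},\dots,w_{r_i,i}]^T$, collected in $\bw=[\bw_1^T,\bw_0^T]^T$. Neither \eqref{eq:model} nor \eqref{eq:A} depends on the signs of the eigenvectors, so we choose them such that $\bmu^T\bv_{j,i}\ge0$ and $\bu_{j,i}^T\bv_{j,i}\ge0$. The asymptotic regime is that of \cite{SKA}.

\begin{assumption}
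\label{as}
For both classes:
\begin{itemize}
\item[] (i) $p,n_i\to\infty$, the ratio $c_i=p/n_i$ being fixed;
\item[] (ii) $r_i$ and $\lambda_{1,i}>\dots>\lambda_{r_i,i}>\sqrt{c_i}$ do not depend on $p$;
\item[] (iii) $\|\bSig_i\|=O(1)$;
\item[] (iv) $\|\bmu\|=O(1)$;
\item[] (v) $\sigma_i^2$ is of order one, and $\sigma_0^2-\sigma_1^2=O(1/p)$.
\end{itemize}
\end{assumption}

\begin{remark}
In (v), ``of order one'' means bounded above and away from zero. The lower bound is implicit in \cite{SKA}, where (v) is used to conclude that $\sigma_1^2/\sigma_0^2\to1$.
\end{remark}

All that we need about the sample eigenvectors is the following proposition, which is proved from first principles in Appendix \ref{app:vec}.

\begin{proposition}
\label{prop}
Assume (i) and (ii), and let $\bx$ be a bounded random vector independent of the training observations of class $i$. Then, for $j=1,\dots,r_i$,
\[
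\bu_{j,i}^T\bx\simeq\sqrt{a_{j,i}}\;\bv_{j,i}^T\bx,\qquad\text{where}\quad
a_{j,i}=\frac{1-c_i/\lambda_{j,i}^2}{1+c_i/\lambda_{j,i}}.
\]
\end{proposition}

\subsection{Deterministic equivalents}
A test observation from class $i$ has the form $\bmu_i+\bSig_i^{1/2}\bz$, with $\bz\sim\mathcal{N}(\mathbf{0},\bI_p)$ independent of the training set. Its score \eqref{eq:score} equals
$(\sigma_1^{-2}-\sigma_0^{-2})\bz^T\bSig_i\bz+\nu_i+2\by_i^T\bz-\xi_i$, where
\begin{align*}
\nu_i&=\frac{1}{\sigma_1^2}\sum_{j=1}^{r_1}w_{j,1}\big(\bu_{j,1}^T\bSig_i^{1/2}\bz\big)^2-\frac{1}{\sigma_0^2}\sum_{j=1}^{r_0}w_{j,0}\big(\bu_{j,0}^T\bSig_i^{1/2}\bz\big)^2,\\
\by_i&=\bSig_i^{1/2}\big[\hat\bC_1^{-1}(\bmu_i-\overline\bx_1)-\hat\bC_0^{-1}(\bmu_i-\overline\bx_0)\big],\\
\xi_i&=-2\eta+(\bmu_i-\overline\bx_0)^T\hat\bC_0^{-1}(\bmu_i-\overline\bx_0)-(\bmu_i-\overline\bx_1)^T\hat\bC_1^{-1}(\bmu_i-\overline\bx_1).
\end{align*}
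The quantities studied in \cite{SKA} are the mean and the variance over $\bz$ of this score after $\bz^T\bSig_i\bz$ is replaced by $p\sigma_i^2$, namely
\begin{equation}
m_i(\bw)=p\sigma_i^2\Big(\frac1{\sigma_1^2}-\frac1{\sigma_0^2}\Big)+\mathbb{E}_{\bz}\nu_i-\xi_i,\qquad
v_i(\bw)=\var_{\bz}(\nu_i)+4\|\by_i\|^2.
\label{eq:mv}
\end{equation}
They determine the Fisher criterion $|m_0-m_1|/\sqrt{v_0+v_1}$ by which the weights are tuned.

From now on, $\ell,\ell'\in\{1,\dots,r_i\}$ index the spikes of the class $i$ of the test observation, and $j,k\in\{1,\dots,r_\ti\}$ index those of the other class. For $i\in\{0,1\}$, define
\begin{gather*}
\alpha_i=\frac{\|\bmu\|^2}{\sigma_i^2},\qquad
\kappa_i=\frac{\sigma_i^2}{\sigma_\ti^2},\qquad
b_{\ell,i}=\frac{(\bmu^T\bv_{\ell,i})^2}{\|\bmu\|^2},\qquad
\psi_{\ell,j,i,\ti}=\bv_{\ell,i}^T\bv_{j,\ti},\\
[\Phi_i]_{j,k}=\delta_{j,k}+\sqrt{a_{j,\ti}a_{k,\ti}}\sum_{\ell}\lambda_{\ell,i}\psi_{\ell,j,i,\ti}\psi_{\ell,k,i,\ti},\qquad
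\phi_{j,\ti}=[\Phi_i]_{j,j},
\end{gather*}
with $b_{\ell,i}=0$ if $\bmu=\mathbf{0}$. These quantities may vary with $p$.

\begin{theorem}
\label{thm}
Under Assumption \ref{as}, $m_i(\bw)-\overline m_i(\bw)\asto0$ and $v_i(\bw)-\overline v_i(\bw)\asto0$, uniformly for $\bw$ in bounded sets, where
\begin{align*}
\overline m_i(\bw)&=2\eta+c_1-c_0+p\sigma_i^2\Big(\frac1{\sigma_1^2}-\frac1{\sigma_0^2}\Big)+(-1)^i\alpha_\ti+\bg_i^T\bw,\\
\overline v_i(\bw)&=4\big(\bw^T\bE_i\bw+2\be_i^T\bw+b_i\big).
\end{align*}
The coefficients are given by
\begin{align*}
\bg_i^T\bw&=(-1)^i\Big[\sum_j\big(\alpha_\ti a_{j,\ti}b_{j,\ti}+\kappa_i\phi_{j,\ti}\big)w_{j,\ti}-\sum_\ell(1+\lambda_{\ell,i}a_{\ell,i})w_{\ell,i}\Big],\\
b_i&=\kappa_i\alpha_\ti\Big(1+\sum_\ell\lambda_{\ell,i}b_{\ell,i}\Big)+\kappa_ic_\ti+c_i,\\
\be_i^T\bw&=\kappa_i\alpha_\ti\sum_j a_{j,\ti}\Big(b_{j,\ti}+\sum_\ell\lambda_{\ell,i}\sqrt{b_{j,\ti}b_{\ell,i}}\,\psi_{\ell,j,i,\ti}\Big)w_{j,\ti},\\
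\bw^T\bE_i\bw&=\bw_i^T\bD_i\bw_i+2\bw_i^T\bN_i\bw_\ti+\bw_\ti^T\big(\tilde\bD_i+\bM_i+\bR_i\big)\bw_\ti,
\end{align*}
with
\begin{align*}
\bD_i&=\tfrac12\diag\big\{(1+\lambda_{\ell,i}a_{\ell,i})^2\big\}_{\ell},\\
\tilde\bD_i&=\diag\big\{\tfrac12\kappa_i^2\phi_{j,\ti}^2+\kappa_i\alpha_\ti a_{j,\ti}b_{j,\ti}\big\}_{j},\\
[N_i]_{\ell,j}&=-\tfrac12\kappa_i(1+\lambda_{\ell,i})^2a_{\ell,i}a_{j,\ti}\psi_{\ell,j,i,\ti}^2,\\
[M_i]_{j,k}&=\kappa_i\alpha_\ti a_{j,\ti}a_{k,\ti}\sqrt{b_{j,\ti}b_{k,\ti}}\sum_\ell\lambda_{\ell,i}\psi_{\ell,j,i,\ti}\psi_{\ell,k,i,\ti},\\
[R_i]_{j,k}&=\tfrac12\kappa_i^2(1-\delta_{j,k})[\Phi_i]_{j,k}^2.
\end{align*}
The conclusion still holds if (iii)--(v) are replaced by the boundedness of $\alpha_0,\alpha_1,\kappa_0,\kappa_1$.
\end{theorem}
The proof is given in Appendix \ref{app:thm}.

\begin{remark}
The mean is exactly that of \cite[Theorem 2]{SKA}. Once the index ranges of $\tilde\bD_i$ and $\bN_i$ are matched to the weights they multiply, the variance differs from the one printed there in two places.
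\begin{itemize}
\item In \cite{SKA}, $b_i$ contains $\kappa_i^2c_\ti$ in place of $\kappa_ic_\ti$. The two are equivalent under (v), since $\kappa_i\to1$. The version above, which also appears in \cite{Luo}, remains valid when $\kappa_i\not\to1$.
\item The matrix $\bR_i$ is absent from \cite{SKA}. By Theorem \ref{thm}, the formula printed there holds under Assumption \ref{as} \emph{if and only if} $\bw_\ti^T\bR_i\bw_\ti\to0$. We have $\bR_i=\mathbf{0}$ when $r_\ti=1$, when the classes share their spike directions, and when their spike subspaces are orthogonal, as in the synthetic experiments of \cite{SKA}.
\end{itemize}
Theorem \ref{thm} therefore yields the published statement in every case in which it is true, and the correct equivalent in the remaining cases.
\end{remark}

\section{Numerical Example}
\label{sec:ex}
The size of the correction can be computed by hand. Take $\sigma_0=\sigma_1=1$, $c_0=c_1=1$, $r_0=2$, $r_1=1$ and
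\[
\lambda_{1,0}=3,\qquad\lambda_{2,0}=\lambda_{1,1}=2,\qquad\bmu=\bv_{1,1}=\frac{\bv_{1,0}+\bv_{2,0}}{\sqrt2}.
\]
Assumption \ref{as} holds, with $a_{1,0}=2/3$ and $a_{2,0}=1/2$. Hence $[\Phi_1]_{1,2}=1/\sqrt3$ and
\[
4\bw_0^T\bR_1\bw_0=\tfrac43\,w_{1,0}w_{2,0}.
\]
For $w_{1,0}=w_{2,0}=-1/2$, the difference between $v_1(\bw)$ and the equivalent printed in \cite{SKA} thus tends almost surely to $1/3$.

\section{Conclusion}
\label{sec:concl}
We derived the deterministic equivalents behind the improved QDA classifier from two elementary estimates and a geometric series. The argument includes the eigenvector asymptotics, treats $p\le n_i$ and $p>n_i$ alike, and restores a missing covariance term. This term should be kept in the Fisher ratio whenever a spike of one class overlaps several spikes of the other.

\appendices
\section{Proof of Proposition \ref{prop}}
\label{app:vec}
Both appendices rely on two facts, each of which follows from the indicated moment bound by Markov's inequality and the Borel--Cantelli lemma.
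\begin{itemize}
\item[] (F1) For $O(p)$ chi-squared variables $X_k$ with at most $O(p)$ degrees of freedom, $\max_k|X_k-\mathbb{E}X_k|/p\asto0$. Indeed, $\sum_k\mathbb{E}(X_k-\mathbb{E}X_k)^6/p^6=O(p^{-2})$.
\item[] (F2) Let $\bx$ be bounded, and let $H$ be a random subspace of fixed codimension $k$. If, given $\bx$ and $H$, the vector $\bq$ is uniform on the unit sphere of $H$, then $\bq^T\bx\asto0$. Indeed, $\mathbb{E}(\bq^T\bx)^4\le3\,\mathbb{E}\|\bx\|^4/(p-k)^2$.
\end{itemize}
We drop the class index and scale so that $\sigma=1$. With $n'=n-1$ and $\bS=\bZ\bZ^T/n'$, \eqref{eq:helmert} reads $\hat\bSig=\bGam^{1/2}\bS\bGam^{1/2}$. Fix $j\le r$.

\emph{Step 1: A basis adapted to $\bv_j$.}
Express the columns of $\bZ$ in a fixed orthonormal basis whose first vector is $\bq_0=\bv_j$. Apply an orthogonal transformation on the right that turns the first row into its norm followed by zeros. Then apply one on the left, fixing $\bq_0$, that does the same to the part of the first column below the diagonal. Each transformation depends only on the entries that it reduces. By rotational invariance, the entries not yet reduced remain i.i.d.\ $\mathcal{N}(0,1)$ and independent of the preceding operations. Repeat on the remaining block until no row or no column is left.

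This produces an orthonormal basis $\bq_0,\dots,\bq_{p-1}$ in which $\bS$ has the matrix $\bL\bL^T$. Here $\bL$ is $p\times n'$, nonnegative and lower bidiagonal, and its entries, indexed from $0$, satisfy
\[
n'L_{k,k}^2\sim\chi^2_{n'-k},\qquad n'L_{k+1,k}^2\sim\chi^2_{p-k-1}.
\]
Since $\|\bL\|\le\max_kL_{k,k}+\max_kL_{k+1,k}$, (F1) gives, almost surely,
\begin{equation}
\limsup\|\bS\|\le(1+\sqrt c)^2.
\label{eq:norm}
\end{equation}
It also gives $L_{k,k}\asto1$ and $L_{k+1,k}\asto\sqrt c$ for fixed $k$. For fixed $k\ge1$, the vector $\bq_k$ is the direction of the $k$-th Gaussian column to be reduced. Given $\bx$ and the preceding operations, it is uniform on the unit sphere of $\{\bq_0,\dots,\bq_{k-1}\}^\perp$, so (F2) applies. Thus, for fixed $k\ge1$,
\begin{equation}
\bS\bq_0\simeq\bq_0+\sqrt c\,\bq_1,\qquad
\bS\bq_k\simeq\sqrt c\,\bq_{k-1}+(1+c)\bq_k+\sqrt c\,\bq_{k+1},\qquad
\bq_k^T\bx\simeq0.
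\label{eq:rec}
\end{equation}

\emph{Step 2: An explicit approximate eigenvector.}
Put
\[
t=\frac{\sqrt c}{\lambda_j}<1,\qquad
\bh=\sum_{k=1}^{p-1}t^k\bq_k,\qquad
\theta_j=\frac{\sqrt c}{t}+1+c+\sqrt c\,t=(1+\lambda_j)\Big(1+\frac c{\lambda_j}\Big).
\]
We may sum \eqref{eq:rec} with the weights $t^k$, because by \eqref{eq:norm} the terms with $k>K$ contribute $O(t^K)$ uniformly in $p$, almost surely. The result is
\begin{equation}
\bS(\bv_j+\bh)\simeq\Big(1+\frac c{\lambda_j}\Big)\bv_j+\theta_j\bh,\qquad\bh^T\bx\simeq0.
\label{eq:sum}
\end{equation}
The second relation also holds for $\bx=\bv_1,\dots,\bv_r$, whence $\bGam^{1/2}\bh\simeq\bh$. The vector $\bff=\bv_j+\sqrt{1+\lambda_j}\,\bh$ therefore satisfies $\bGam^{1/2}\bff\simeq\sqrt{1+\lambda_j}\,(\bv_j+\bh)$, and
\begin{equation}
\hat\bSig\bff\simeq\sqrt{1+\lambda_j}\;\bGam^{1/2}\Big[\Big(1+\frac c{\lambda_j}\Big)\bv_j+\theta_j\bh\Big]\simeq\theta_j\bff,\qquad
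\|\bff\|^2\to1+\frac{(1+\lambda_j)t^2}{1-t^2}=\frac1{a_j}.
\label{eq:quasi}
\end{equation}

\emph{Step 3: Identification with $\bu_j$.}
In the eigenbasis of $\hat\bSig$, the first part of \eqref{eq:quasi} says that
\begin{equation}
\sum_{k=1}^p(s_k-\theta_j)^2(\bu_k^T\bff)^2\asto0.
\label{eq:spec}
\end{equation}
As $\|\bff\|\ge1$, the distance from $\theta_j$ to the spectrum tends to zero, and this is so for each $j\le r$. The function $\lambda+c/\lambda$ increases on $[\sqrt c,\infty)$, so $\theta_1>\dots>\theta_r>(1+\sqrt c)^2$. Moreover, $s_{r+1}\le\|\bS\|$ by the min-max principle, since the quadratic forms of $\hat\bSig$ and $\bS$ agree on $\{\bv_1,\dots,\bv_r\}^\perp$. By \eqref{eq:norm}, only $s_1,\dots,s_r$ can approach the $r$ distinct numbers $\theta_1,\dots,\theta_r$. Hence $s_j\asto\theta_j$, and all other eigenvalues eventually stay a fixed distance away from $\theta_j$.

Now \eqref{eq:spec} gives $\bff\simeq(\bu_j^T\bff)\bu_j$. The coefficient $\bu_j^T\bff$ is eventually positive, because $\bv_j^T\bff=1$ and $\bv_j^T\bu_j\ge0$. Comparing norms, we obtain
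\[
\bu_j\simeq\sqrt{a_j}\,\bff=\sqrt{a_j}\,\big(\bv_j+\sqrt{1+\lambda_j}\,\bh\big).
\]
The proposition follows from $\bh^T\bx\simeq0$. \hfill$\square$

\section{Proof of Theorem \ref{thm}}
\label{app:thm}
Fix $i$ and $\bw$, and put $\bd=\bmu/\sigma_\ti$. Then $\|\bd\|^2=\alpha_\ti$, $\bd^T\bv_{j,\ti}=(\alpha_\ti b_{j,\ti})^{1/2}$ and $\bd^T\bv_{\ell,i}=(\alpha_\ti b_{\ell,i})^{1/2}$. Items (iii)--(v) are used only to ensure that $\bd$ and $\kappa_i$ are bounded.

\emph{Step 1: The sample means.}
By \eqref{eq:helmert},
\[
\bmu_i-\overline\bx_i=\sigma_i\bGam_i^{1/2}\bzeta_i,\qquad
\bmu_i-\overline\bx_\ti=\sigma_\ti\big(\bGam_\ti^{1/2}\bzeta_\ti-(-1)^i\bd\big).
\]
Let $\tau\in\{0,1\}$. By (F1), $\|\bzeta_\tau\|^2\simeq c_\tau$. Applying (F2) to the directions $\bzeta_\tau/\|\bzeta_\tau\|$ gives $\bzeta_0^T\bzeta_1\simeq0$, and $\bzeta_\tau^T\bx\simeq0$ for any bounded function $\bx$ of $(\bZ_0,\bZ_1)$. In particular, this holds for the finitely many eigenvectors in \eqref{eq:model} and \eqref{eq:A}, so $\bT\bzeta_\tau\simeq\bzeta_\tau$ for each $\bT\in\{\bA_0,\bA_1,\bGam_0^{1/2},\bGam_1^{1/2}\}$. Consequently,
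\[
\by_i\simeq-\sqrt{\kappa_i}\,\bGam_i^{1/2}\bA_\ti\bd+(-1)^i\big(\sqrt{\kappa_i}\,\bzeta_\ti-\bzeta_i\big),
\]
and the cross terms in $\|\by_i\|^2$ and in $\xi_i$ vanish in the limit:
\begin{equation}
\|\by_i\|^2\simeq\kappa_i(\bA_\ti\bd)^T\bGam_i(\bA_\ti\bd)+\kappa_ic_\ti+c_i,\qquad
-\xi_i\simeq2\eta+c_1-c_0+(-1)^i\bd^T\bA_\ti\bd.
\label{eq:means}
\end{equation}

\emph{Step 2: Five inner products.}
Proposition \ref{prop} gives
\begin{align}
\bu_{j,\ti}^T\bd&\simeq\sqrt{\alpha_\ti a_{j,\ti}b_{j,\ti}},\label{eq:1}\\
\bu_{j,\ti}^T\bGam_i\bd&\simeq\sqrt{\alpha_\ti a_{j,\ti}}\Big(\sqrt{b_{j,\ti}}+\sum_\ell\lambda_{\ell,i}\sqrt{b_{\ell,i}}\,\psi_{\ell,j,i,\ti}\Big),\label{eq:2}\\
\bu_{j,\ti}^T\bGam_i\bu_{k,\ti}&\simeq[\Phi_i]_{j,k},\label{eq:3}\\
\bu_{\ell,i}^T\bGam_i\bu_{\ell',i}&\simeq(1+\lambda_{\ell,i}a_{\ell,i})\delta_{\ell,\ell'},\label{eq:4}\\
\bu_{\ell,i}^T\bGam_i\bu_{j,\ti}&\simeq(1+\lambda_{\ell,i})\sqrt{a_{\ell,i}a_{j,\ti}}\,\psi_{\ell,j,i,\ti}.\label{eq:5}
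\end{align}
For \eqref{eq:1} and \eqref{eq:2}, take $\bx=\bd$ and $\bx=\bGam_i\bd$. For \eqref{eq:3} and \eqref{eq:4}, expand $\bGam_i$ by \eqref{eq:model}, use the orthonormality of the sample eigenvectors of one class, and let $\bx$ run over the spikes of class $i$. For \eqref{eq:5}, take first $\bx=\bGam_i\bu_{j,\ti}$, which is independent of the observations of class $i$, and then $\bx=\bGam_i\bv_{\ell,i}=(1+\lambda_{\ell,i})\bv_{\ell,i}$.

\emph{Step 3: The moments.}
By definition,
\[
(-1)^i\nu_i=\kappa_i\sum_jw_{j,\ti}\big(\bu_{j,\ti}^T\bGam_i^{1/2}\bz\big)^2-\sum_\ell w_{\ell,i}\big(\bu_{\ell,i}^T\bGam_i^{1/2}\bz\big)^2.
\]
Given the training set, the variables in parentheses are centered and jointly Gaussian, and their covariances are the left sides of \eqref{eq:3}--\eqref{eq:5}. Such variables satisfy $\cov(X^2,Y^2)=2\cov(X,Y)^2$. Hence
\begin{align}
(-1)^i\,\mathbb{E}_\bz\nu_i&\simeq\kappa_i\sum_j\phi_{j,\ti}w_{j,\ti}-\sum_\ell(1+\lambda_{\ell,i}a_{\ell,i})w_{\ell,i},\label{eq:Enu}\\
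\tfrac14\var_\bz(\nu_i)&\simeq\bw_i^T\bD_i\bw_i+2\bw_i^T\bN_i\bw_\ti+\tfrac12\kappa_i^2\sum_{j,k}[\Phi_i]_{j,k}^2w_{j,\ti}w_{k,\ti}.\label{eq:Vnu}
\end{align}
Next, insert $\bA_\ti\bd=\bd+\sum_jw_{j,\ti}(\bu_{j,\ti}^T\bd)\bu_{j,\ti}$ in \eqref{eq:means}. By \eqref{eq:1}--\eqref{eq:3} and $\bd^T\bGam_i\bd=\alpha_\ti(1+\sum_\ell\lambda_{\ell,i}b_{\ell,i})$,
\begin{align}
-\xi_i&\simeq2\eta+c_1-c_0+(-1)^i\alpha_\ti\Big(1+\sum_ja_{j,\ti}b_{j,\ti}w_{j,\ti}\Big),\label{eq:xi}\\
\|\by_i\|^2&\simeq b_i+2\be_i^T\bw+\kappa_i\alpha_\ti\sum_{j,k}\sqrt{a_{j,\ti}b_{j,\ti}a_{k,\ti}b_{k,\ti}}\,[\Phi_i]_{j,k}w_{j,\ti}w_{k,\ti}.\label{eq:y}
\end{align}
In view of \eqref{eq:mv}, relations \eqref{eq:Enu} and \eqref{eq:xi} give $m_i(\bw)\simeq\overline m_i(\bw)$. Relations \eqref{eq:Vnu} and \eqref{eq:y} give $v_i(\bw)\simeq\overline v_i(\bw)$, since the definition of $\Phi_i$ shows that
\[
\tfrac12\kappa_i^2[\Phi_i]_{j,k}^2+\kappa_i\alpha_\ti\sqrt{a_{j,\ti}b_{j,\ti}a_{k,\ti}b_{k,\ti}}\,[\Phi_i]_{j,k}=\big[\tilde\bD_i+\bM_i+\bR_i\big]_{j,k}.
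\]
Finally, $m_i-\overline m_i$ and $v_i-\overline v_i$ are polynomials in $\bw$ of degree at most two. Their coefficients are fixed linear combinations of their values at finitely many points, so the convergence is uniform on bounded sets. \hfill$\square$

\end{document}
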